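\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\zout}{z_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\title{A Direct Proof of the Neural Covariance SDE:\\
Shaped Networks as Euler Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

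\begin{document}
\maketitle

\begin{abstract}
At initialization, the law of a fully connected network on finitely many inputs is determined by one random covariance matrix. Li, Nica and Roy showed that if the activation is shaped and the depth grows in proportion to the width, then this matrix follows a stochastic differential equation (SDE). Their proof expands moments separately for ReLU-like and for smooth activations, and then invokes the convergence theory of Feller semigroups.

We prove both cases with one elementary argument. By parity and the central limit theorem, the network is an Euler scheme for the SDE, up to a vanishing error. By a Gronwall-type estimate, any two such schemes stay close. We use no semigroups, tightness, martingale problems or diffusion approximation theorems. The argument applies to all inputs, including linearly dependent ones, where the diffusion coefficient is not Lipschitz. It also gives existence and uniqueness for the SDE.
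\end{abstract}

\section{Introduction}

A randomly initialized network of fixed depth becomes a Gaussian process as its width $n$ grows \cite{neal,lee}. The reason is a law of large numbers: the covariance of each layer is an average over $n$ neurons. When the depth $d$ is comparable to $n$, the errors in these averages add up to a random effect of order one \cite{haninnica}. At such depths the nonlinearity must also be weakened, or \emph{shaped}, if the network is to keep different inputs apart \cite{martens,zhang}.

Li, Nica and Roy \cite{lnr} found the shaping at which the two effects balance. Their main result is that the covariance matrix, as a function of $t=\text{layer}/n$, converges to a diffusion, the \emph{Neural Covariance SDE}. They state it for ReLU-like activations \cite[Theorem 3.2]{lnr} and for smooth ones \cite[Theorem 3.9]{lnr}.

The proof in \cite{lnr} has two stages. The first computes the mean and covariance of one layer entry by entry. For ReLU-like activations it uses the arc-cosine kernel \cite{chosaul}, a computer-assisted expansion and a fourth-moment approximation, and for smooth activations it uses a separate Taylor expansion. The second stage passes to the limit using a generation theorem for Feller semigroups \cite{ek}, two convergence theorems for them \cite{kallenberg}, and a criterion for convergence of generators \cite{sv}.

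Later work has clarified the noise. It can be written as $\sqrt V\,dB\,\sqrt V$ with $B$ a symmetric Brownian motion \cite{haninjiang,ldnr}, a form that \cite{ldnr} attributes to Jiang. The closest argument to ours is the proof of \cite[Theorem 2.1]{ldnr}. It identifies a \emph{linear} network with an Euler scheme driven by Wishart increments, and then quotes the diffusion approximation theorem. Both \cite{haninjiang} and \cite{ldnr} work with linearly independent inputs.

In this paper we use the Euler scheme in place of both stages. We drive the networks of all widths by the same Brownian motion and show that they form a Cauchy sequence. Several ingredients are borrowed. Solving an SDE by showing that its Euler schemes are Cauchy in probability is the method of Krylov \cite{krylov}; see also \cite{gk}. An adapted coupling of finite-width layers to Brownian increments is used for transformers in \cite{agazzi}. We measure distances with the quadratic form of the Bures--Wasserstein metric \cite{bjl}, regularized in the spirit of Yamada and Watanabe \cite{yw}.

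\subsection{Contributions}

The limit theorems are those of \cite{lnr}. Our contribution is the proof, which has three steps.
\begin{enumerate}[leftmargin=0.25in]
\item We split the activation into even and odd parts. One short calculation then shows that both kinds of shaped network are Euler schemes. See Appendix~\ref{app:euler}.
\item We show that two approximate solutions driven by the same Brownian motion stay close, even at singular covariances. See Proposition~\ref{prop:stability}.
\item We deduce existence, uniqueness and convergence from this one estimate. See Theorem~\ref{thm:general}, which contains Theorems~\ref{thm:relu} and~\ref{thm:smooth}.
\end{enumerate}
From probability theory we need only the i.i.d.\ central limit theorem, Skorohod's representation theorem, and basic martingale theory and It\^o calculus as in \cite{ks}.

\section{Networks as Euler Schemes}

\begin{table}[t]
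\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Notation} & \textbf{Description} & \textbf{Notation} & \textbf{Description}\\
\midrule
$n,\ d$ & Width, depth & $\langle A,A'\rangle,\ |A|$ & Frobenius inner product and norm\\
$x^1,\dots,x^m\in\bR^{\nin}$ & Fixed inputs & $\|V\|\le |V|$ & Euclidean norm of the upper triangle\\
$N$ & $m(m+1)/2$ & $\sym A$ & $(A+A^\top)/2$\\
$\vp_s$ & Shaped activation & $V\succeq0$ & $V$ is positive semidefinite\\
$c$ & $1/\bE\,\vp_s(\cN(0,1))^2$ & $\sqrt V$ & Positive semidefinite square root\\
$t_\ell$ & $\ell/n$ & $\tau_r(V)$ & $\inf\{t\ge0:\|V_t\|\ge r\}$\\
\bottomrule
\end{tabular}
\caption{Notation. Scalar functions act on vectors entrywise.}
\label{tab:notation}
\end{table}

With the \textbf{notation of Table~\ref{tab:notation}} and i.i.d.\ $\cN(0,1)$ weights, the network is
\[
z_1^\alpha=\frac{W_0x^\alpha}{\sqrt{\nin}},\qquad
\vp_\ell^\alpha=\vp_s(z_\ell^\alpha),\qquad
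z_{\ell+1}^\alpha=\sqrt{\frac cn}\,W_\ell\vp_\ell^\alpha,\qquad
\zout^\alpha=\sqrt{\frac cn}\,W_{\mathrm{out}}\vp_d^\alpha .
\]
We continue the hidden layers beyond $\ell=d$. The \textbf{covariance process} $(V^n_t)_{t\ge0}$ is constant on each $[t_\ell,t_{\ell+1})$, with
\[
V^n_0=V_0:=\Big[\tfrac1{\nin}\langle x^\alpha,x^\beta\rangle\Big]_{\alpha,\beta=1}^m,\qquad
V^n_{t_\ell}=\Big[\tfrac cn\langle\vp_\ell^\alpha,\vp_\ell^\beta\rangle\Big]_{\alpha,\beta=1}^m\quad(\ell\ge1).
\]
Given the first $\ell$ layers, the $n$ neurons of the next layer are i.i.d.\ $\cN(0,V^n_{t_\ell})$ vectors in $\bR^m$. Put $\psi_n:=\sqrt c\,\vp_s$. Then $V^n$ has the law of the Markov chain
\begin{equation}\label{eq:chain}
V^n_{t_{\ell+1}}=\frac1n\sum_{i=1}^n\psi_n(z_i)\psi_n(z_i)^\top,\qquad
z_i=\sqrt{V^n_{t_\ell}}\,g_{\ell,i},\qquad g_{\ell,i}\ \text{i.i.d.}\ \cN(0,I_m).
\end{equation}
Likewise, given the hidden layers, the output coordinates are i.i.d.\ $\cN(0,V^n_{d/n})$.

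\subsection{Approximate Solutions of an SDE}

Let $E_1,\dots,E_N$ be an orthogonal basis of the symmetric matrices with $|E_j|^2=2$, and let $w$ be a standard Brownian motion in $\bR^N$. We call $B=\sum_jw^jE_j$ a \textbf{symmetric Brownian motion}. The upper triangular entries of $B_1$ are independent, with variance $2$ on the diagonal and $1$ off it. For a continuous drift $b$, consider
\begin{equation}\label{eq:sde}
dV_t=b(V_t)\,dt+\sqrt{V_t}\,dB_t\sqrt{V_t}.
\end{equation}

\begin{definition}\label{def:approx}
The \textbf{residual} of an adapted c\`adl\`ag process $V\succeq0$ started at $V_0$ is
\begin{equation}\label{eq:residual}
e_t(V):=V_t-V_0-\int_0^tb(V_u)\,du-\int_0^t\sqrt{V_u}\,dB_u\sqrt{V_u}.
\end{equation}
A \textbf{solution} is such a process with zero residual, defined up to a stopping time $\zeta$, and unbounded on $[0,\zeta)$ if $\zeta<\infty$. A sequence $(V^n)$ is an \textbf{approximate solution} if, for all finite $r,T$,
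\[
\sup_{t\le T\wedge\tau_r(V^n)}|e_t(V^n)|\to0\quad\text{in probability}.
\]
\end{definition}

A solution has explosion time $\zeta=\lim_{r\to\infty}\tau_r(V)$. As a constant sequence, it is also an approximate solution.

\subsection{A Simple Case: Linear Networks}

If $\psi_n(x)=x$, then, as observed in \cite{ldnr}, the chain \eqref{eq:chain} reads
\begin{equation}\label{eq:linear}
V^n_{t_{\ell+1}}=V^n_{t_\ell}+\frac1{\sqrt n}\sqrt{V^n_{t_\ell}}\;\xi_\ell\,\sqrt{V^n_{t_\ell}},\qquad
\xi_\ell:=\frac1{\sqrt n}\sum_{i=1}^n\big(g_{\ell,i}g_{\ell,i}^\top-I\big).
\end{equation}
By the central limit theorem, $\xi_\ell/\sqrt n$ is nearly an increment of $B$ over a time $1/n$. So \eqref{eq:linear} is nearly the Euler scheme for \eqref{eq:sde} with $b=0$. We will see that a shaped activation adds a term with mean $O(n^{-1})$ and variance $O(n^{-2})$. Over $O(n)$ layers, this term contributes a drift and no noise.

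\subsection{Non-Lipschitz Coefficients: Singular Covariances}
\label{sec:singular}

In \cite{lnr}, $V$ is identified with its upper triangle in $\bR^N$ and the SDE is written as
\begin{equation}\label{eq:vector}
dV_t=b(V_t)\,dt+\Sigma(V_t)^{1/2}\,dw_t,\qquad
\Sigma(V)=\big[V^{\alpha\gamma}V^{\beta\delta}+V^{\alpha\delta}V^{\beta\gamma}\big]_{\alpha\le\beta,\ \gamma\le\delta}.
\end{equation}
Here too, solutions are understood to be positive semidefinite and to run until explosion.

For $V=\diag(1,u)$ we have $\Sigma(V)^{1/2}=\diag(\sqrt2,\sqrt u,\sqrt2\,u)$. Thus the Lipschitz hypothesis of the convergence principle \cite[Proposition A.6]{lnr} fails near singular matrices. This case is part of the theorems, which allow arbitrary inputs: $V_0$ is singular whenever $m>\nin$.

For positive numbers, $(\sqrt v-\sqrt u)^2\le(v-u)^2/(v+u)$. We will therefore run Gronwall's argument with a matrix version of $(v-u)^2/(v+u+2\eps)$ in place of $(v-u)^2$.

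\section{Neural Covariance SDEs: One Limit for Both Shapings}

We first state the two theorems of \cite{lnr}, and then a common generalization. In all three, the inputs are arbitrary. The proofs are in Appendix~\ref{app:main}.

\subsection{Shaped ReLU-Like Activations}

\begin{definition}\label{def:relu}
For $c_+,c_-\in\bR$, let $\vp_s(x)=s_+\max(x,0)+s_-\min(x,0)$ with $s_\pm=1+c_\pm/\sqrt n$.
\end{definition}

\begin{thm}[Covariance SDE, ReLU]\label{thm:relu}
Let $\vp_s$ be as in Definition~\ref{def:relu}, and let
\[
b^{\alpha\beta}(V)=\sqrt{V^{\alpha\alpha}V^{\beta\beta}}\;
\nu\Big(\frac{V^{\alpha\beta}}{\sqrt{V^{\alpha\alpha}V^{\beta\beta}}}\Big),\qquad
\nu(\rho)=\frac{(c_+-c_-)^2}{2\pi}\Big(\sqrt{1-\rho^2}-\rho\arccos\rho\Big),
\]
with $b^{\alpha\beta}=0$ if $V^{\alpha\alpha}V^{\beta\beta}=0$. Then \eqref{eq:vector} has a solution $V$ started at $V_0$, which is unique in law and does not explode. As $n\to\infty$, $V^n\to V$ in distribution in the Skorohod space $D_{\bR_+,\bR^N}$. If $d/n\to T$, the outputs converge jointly with $V^n$, and given $V_T$ the coordinates of the limiting output are i.i.d.\ $\cN(0,V_T)$.
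\end{thm}

\subsection{Shaped Smooth Activations}

\begin{definition}\label{def:smooth}
Let $\vp\in C^4(\bR)$ have $\vp(0)=0$, $\vp'(0)=1$ and a polynomially bounded fourth derivative. For $a>0$, let $\vp_s(x)=s\,\vp(x/s)$ with $s=a\sqrt n$.
\end{definition}

In this case the limit can explode \cite[Proposition 3.7]{lnr}, so the convergence is stated for stopped processes.

\begin{thm}[Covariance SDE, Smooth]\label{thm:smooth}
Let $\vp_s$ be as in Definition~\ref{def:smooth}, and let
\[
b^{\alpha\beta}(V)=\frac{\vp''(0)^2}{4a^2}\Big(V^{\alpha\alpha}V^{\beta\beta}+V^{\alpha\beta}(2V^{\alpha\beta}-3)\Big)
+\frac{\vp'''(0)}{2a^2}V^{\alpha\beta}\big(V^{\alpha\alpha}+V^{\beta\beta}-2\big).
\]
Then \eqref{eq:vector} has a solution $V$ started at $V_0$, unique in law, with explosion time $\zeta$. For every $r>0$, $V^n_{\cdot\wedge\tau_r(V^n)}\to V_{\cdot\wedge\tau_r(V)}$ in distribution in $D_{\bR_+,\bR^N}$. If $d/n\to T$, the statement about outputs in Theorem~\ref{thm:relu} holds on the event $\{\zeta>T\}$.
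\end{thm}

\subsection{General Activations with a Small Even Part}

In both shapings, $\psi_n$ differs from the identity by an even function of size $n^{-1/2}$ and an odd function of size $n^{-1}$. Apart from mild regularity, the proof uses nothing else.

\begin{assumption}\label{asm:parity}
Write $\psi_n(x)=x+n^{-1/2}h_n(x)+n^{-1}k_n(x)$ with $h_n$ even and $k_n$ odd. There are functions $h$ and $k\in C^1(\bR)$, and constants $C,p$, such that
\[
\sup_x\frac{|h_n(x)-h(x)|+|k_n(x)-k(x)|}{(1+|x|)^p}\to0,
\]
and $|f(x)-f(y)|\le C(1+|x|+|y|)^p\,|x-y|$ for $f=h$ and $f=k'$.
\end{assumption}

The corresponding drift is the continuous function
\begin{equation}\label{eq:drift}
b(V)=\bE\big[h(z)h(z)^\top\big]+D(V)\,V+V\,D(V),\qquad
D(V)=\diag\big(\bE\,k'(z)\big),\qquad z\sim\cN(0,V).
\end{equation}

\begin{thm}[Covariance SDE, General]\label{thm:general}
Let Assumption~\ref{asm:parity} hold, and let $b$ be given by \eqref{eq:drift}. Take any filtered probability space with a symmetric Brownian motion $B$. After adjoining independent uniform variables, the chains $V^n$ can be realized on this space so that the following hold.
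\begin{enumerate}[label=(\roman*)]
\item Equation \eqref{eq:sde} has a pathwise unique solution $V$, and $\sup_{t\le T\wedge\tau_r(V)}|V^n_t-V_t|\to0$ in probability for all $r,T$.
\item For every $r>0$, $V^n_{\cdot\wedge\tau_r(V^n)}\to V_{\cdot\wedge\tau_r(V)}$ in probability, uniformly on bounded time intervals.
\item $V$ solves \eqref{eq:vector} for some Brownian motion, and every solution of \eqref{eq:vector} started at $V_0$ has the law of $V$.
\item If $d/n\to T$, the outputs can be realized so that, on $\{\zeta>T\}$, they converge in probability to $\sqrt{V_T}\,\Gamma$. Here $\Gamma$ is independent of $V$ and has i.i.d.\ $\cN(0,I_m)$ columns, one for each output coordinate.
\end{enumerate}
\end{thm}

\section{Consequences, Discussion, and Open Questions}

\noindent\textbf{Comparison with the Original Proof.}
Lemma~\ref{lem:parity} replaces the two entrywise expansions of \cite{lnr}. No fourth moment of the activation is evaluated, because all of the noise is already present in the linear network. The particular activation enters only at the end, when \eqref{eq:drift} is written in closed form. The semigroup theory is replaced by Doob's inequality and It\^o's formula.

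The one new calculation is Lemma~\ref{lem:generator}. On compact sets of positive definite matrices both coefficients are Lipschitz, and $|V-U|^2$ would serve in its place. The lemma deals with the singular matrices of Section~\ref{sec:singular}, and it spares us from asking whether the process reaches or leaves them.

\medskip
\noindent\textbf{Other Shapings.}
Theorem~\ref{thm:general} applies to $\vp_s(x)=x+n^{-1/2}h(x)$ for any even Lipschitz function $h$. Normalization then gives $k(x)=-\frac x2\,\bE\,h(\cN(0,1))^2$. If $\sqrt n$ is replaced by $n^p$ with $p>1/2$ in Definition~\ref{def:relu} or~\ref{def:smooth}, then $h=k=0$, and we recover the linear network limit of \cite{lnr}.

\medskip
\noindent\textbf{Rates.}
The simulations in \cite[Appendix F]{lnr} suggest that the correlation converges at rate $n^{-1/2}$ in Kolmogorov--Smirnov distance. Our proof, like the original, gives no rate. It would be interesting to know whether that rate holds uniformly as $V_0$ becomes singular.

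\appendix

\section{The Network Is an Approximate Solution}
\label{app:euler}

Assumption~\ref{asm:parity} is in force through Appendix~\ref{app:general}, and $b$ is given by \eqref{eq:drift}. Constants $C$ may depend on $m$, $r$ and the activation, but not on $n$ or $\eps$.

\begin{lem}[Parity]\label{lem:parity}
Let $F_n(z)=\psi_n(z)\psi_n(z)^\top-zz^\top$ and $z\sim\cN(0,V)$. Uniformly over $V\succeq0$ with $\|V\|\le r$,
\[
n\,\bE F_n(z)\to b(V),\qquad \bE|F_n(z)|^2\le C/n .
\]
\end{lem}

\begin{proof}
Multiplying out gives
\[
F_n(z)=\frac2{\sqrt n}\sym\big(h_n(z)z^\top\big)
+\frac1n\Big(h_n(z)h_n(z)^\top+2\sym\big(k_n(z)z^\top\big)\Big)+O(n^{-3/2}),
\]
where all coefficients, including the implied one, are bounded by a fixed polynomial in $|z|$. This proves the second claim. The first term is odd in $z$, so it has mean zero. The first claim now follows from Gaussian integration by parts, $\bE[k(z)z^\top]=D(V)V$.
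\end{proof}

\noindent\textbf{The Coupling.}
For $g\sim\cN(0,I_m)$, the upper triangular entries of $gg^\top-I$ are centred and uncorrelated, with the same variances as those of $B_1$. So the matrix $\xi_0$ in \eqref{eq:linear} converges in law to $B_1$ as $n\to\infty$, and $\bE|\xi_0|^2=\bE|B_1|^2$. Skorohod's representation makes the convergence almost sure, and equality of the second moments upgrades it to $L^2$. Hence, for each $n$, we can couple $(g_{0,i})_{i\le n}$ with a copy $G$ of $B_1$ so that
\[
\eta_n:=\bE|\xi_0-G|^2\to0 .
\]

For each $n$ and $\ell$, put $G_\ell=\sqrt n\,(B_{t_{\ell+1}}-B_{t_\ell})$. Draw $(g_{\ell,i})_{i\le n}$ from the conditional law, in this coupling, given $G=G_\ell$. Use a fresh uniform variable for the draw, and add it to the filtration at time $t_{\ell+1}$. In the enlarged filtration $(\cF_t)$, augmented as usual, $B$ is still a Brownian motion, and $((g_{\ell,i})_i,G_\ell)$ is independent of $\cF_{t_\ell}$. Thus \eqref{eq:chain} defines an adapted process $V^n$ with the correct law.

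\begin{prop}[Euler Scheme]\label{prop:euler}
The sequence $(V^n)$ is an approximate solution of \eqref{eq:sde}.
\end{prop}

\begin{proof}
Write $e=e(V^n)$ and $X=\sqrt{V^n_{t_\ell}}$. By \eqref{eq:chain} and \eqref{eq:residual},
\[
e_{t_{\ell+1}}-e_{t_\ell}=\frac1{\sqrt n}X(\xi_\ell-G_\ell)X+\frac1n\sum_{i=1}^nF_n(z_i)-\frac1n\,b(V^n_{t_\ell}).
\]
Work on the event $\{t_\ell<T\wedge\tau_r(V^n)\}\in\cF_{t_\ell}$. By Lemma~\ref{lem:parity}, this increment has conditional mean $o(1/n)$, uniformly, and conditional variance at most $C(\eta_n/n+1/n^2)$. There are at most $nT+1$ such increments. Their conditional means therefore contribute $o(1)$ in total. By Doob's $L^2$ inequality, the largest partial sum of the centred increments tends to zero in $L^2$.

Between grid points, $|e_t-e_{t_\ell}|\le C(1/n+|B_t-B_{t_\ell}|)$. This tends to zero uniformly, since $B$ is uniformly continuous on $[0,T]$.
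\end{proof}

\section{Stability of Approximate Solutions}
\label{app:stability}

We start with the matrix version of $\Delta^2/S$. For $\Delta$ symmetric and $S$ positive definite with eigenvalues $\lambda_i$, let
\begin{equation}\label{eq:q}
q(\Delta,S):=\max_{K=K^\top}\big\{2\langle K,\Delta\rangle-\langle K^2,S\rangle\big\}
=\sum_{i,j}\frac{2\Delta_{ij}^2}{\lambda_i+\lambda_j}.
\end{equation}
Entries are taken in an orthonormal eigenbasis of $S$, in which $\langle K^2,S\rangle=\frac12\sum_{i,j}(\lambda_i+\lambda_j)K_{ij}^2$. The maximizer $H$ satisfies
\begin{equation}\label{eq:H}
H_{ij}=\frac{2\Delta_{ij}}{\lambda_i+\lambda_j},\qquad \sym(HS)=\Delta,\qquad q(\Delta,S)=\langle H^2,S\rangle .
\end{equation}
As $H$ solves an invertible linear system, $q$ is smooth. From \eqref{eq:q}, $q$ is decreasing and homogeneous of degree $-1$ in $S$, the function $q(\cdot,S)^{1/2}$ is a norm, and $|\Delta|^2\le|S|\,q(\Delta,S)$. Moreover, for any square matrix $A$,
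\begin{equation}\label{eq:factor}
q\big(\sym(AX),S\big)\le\max_K\big\{2\langle KX,A\rangle-|KX|^2\big\}\le|A|^2
\qquad\text{if }X=X^\top\text{ and }X^2\preceq S.
\end{equation}
Finally, substituting $H+K$ for $K$ in the maximum gives the exact expansion
\begin{equation}\label{eq:expand}
q(\Delta+\dot\Delta,S+\dot S)=q(\Delta,S)+2\langle H,\dot\Delta\rangle-\langle H^2,\dot S\rangle
+q\big(\dot\Delta-\sym(H\dot S),\,S+\dot S\big).
\end{equation}

Now fix $\eps\in(0,1]$ and define
\[
Q(V,U):=q(\Delta,S),\qquad \Delta=V-U,\qquad S=V+U+2\eps I .
\]
By \eqref{eq:expand}, the first two derivatives of $Q$ in a direction $(\dot V,\dot U)$ are
\begin{align}
Q'[\dot V,\dot U]&=2\langle H,\dot V-\dot U\rangle-\langle H^2,\dot V+\dot U\rangle,\label{eq:first}\\
\tfrac12Q''[\dot V,\dot U]&=q\big(\dot V-\dot U-\sym(H\dot V+H\dot U),\,S\big).\label{eq:second}
\end{align}

\begin{lem}[Square Roots]\label{lem:roots}
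Let $V,U\succeq0$, $X=\sqrt V$ and $Y=\sqrt U$. Then
\[
|HX|^2+|HY|^2+2\eps|H|^2=Q,\qquad |H|\le m,\qquad |X-Y|\le2\sqrt Q+2\sqrt{m\eps}.
\]
\end{lem}

\begin{proof}
The identity is $Q=\langle H^2,S\rangle$. In the eigenbasis of $S$, positivity gives $2|\Delta_{ij}|\le V_{ii}+V_{jj}+U_{ii}+U_{jj}\le\lambda_i+\lambda_j$, so $|H_{ij}|\le1$.

For the last bound, let $P_t=tV+(1-t)U+\eps I\succeq\min(t,1-t)\,S$ and $R_t=\sqrt{P_t}$, for $0\le t\le1$. Then $R_t\dot R_t+\dot R_tR_t=\Delta$. In an eigenbasis of $P_t$, with eigenvalues $\mu_i$, this gives
\[
|\dot R_t|^2=\sum_{i,j}\frac{\Delta_{ij}^2}{(\sqrt{\mu_i}+\sqrt{\mu_j})^2}
\le\frac12\,q(\Delta,P_t)\le\frac{Q}{2\min(t,1-t)}.
\]
Integrating $|\dot R_t|$ yields $|R_1-R_0|\le2\sqrt Q$. Both $|R_1-X|$ and $|R_0-Y|$ are at most $\sqrt{m\eps}$.
\end{proof}

The next lemma bounds the It\^o drift of $Q$ along two solutions driven by the same $B$.

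\begin{lem}[Drift of $Q$]\label{lem:generator}
Let $V,U\succeq0$ with $\|V\|,\|U\|\le r$, and let $X=\sqrt V$ and $Y=\sqrt U$. Then
\[
\cG Q:=Q'[b(V),b(U)]+\frac12\sum_{j=1}^NQ''[XE_jX,\,YE_jY]\le C\,(Q+\eps).
\]
\end{lem}

\begin{proof}
Put $M=\sqrt{Q+\eps}$. By Lemma~\ref{lem:roots}, each of $|HX|$, $|HY|$ and $|X-Y|$ is at most $CM$. Let $g\sim\cN(0,I_m)$. Assumption~\ref{asm:parity} then gives
\begin{equation}\label{eq:lip}
\bE|f(Xg)-f(Yg)|^2\le C|X-Y|^2\le CM^2\qquad\text{for }f=h\text{ and }f=k'.
\end{equation}
We bound the noise term and the two parts of \eqref{eq:drift} in turn.

\emph{Noise.} For symmetric $E$ we have $XEX-YEY=\sym\big((X-Y)E(X+Y)\big)$. So the first argument of $q$ in \eqref{eq:second} is
\[
\sym\big((X-Y-HX)E_j\,X\big)+\sym\big((X-Y-HY)E_j\,Y\big).
\]
By \eqref{eq:factor} and the triangle inequality, $Q''[XE_jX,YE_jY]\le CM^2$.

\emph{Even part.} Let $v=h(Xg)$ and $u=h(Yg)$. By \eqref{eq:first},
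\[
Q'[vv^\top,uu^\top]=2\langle v-u,Hv\rangle-|Hv|^2+2\langle v-u,Hu\rangle-|Hu|^2\le2|v-u|^2 .
\]
By \eqref{eq:lip}, the expectation is at most $CM^2$.

\emph{Odd part.} Let $D=D(V)$ and $A=D(U)-D(V)$. Then $|D|\le C$, and $|A|\le CM$ by \eqref{eq:lip}. The direction to be considered is the sum of $(DV+VD,\,DU+UD)$ and $(0,\,AU+UA)$. Using $2\Delta=HS+SH$ and Lemma~\ref{lem:roots},
\begin{align*}
Q'[DV+VD,\,DU+UD]&=4\tr(HD\Delta)-2\tr\big(H^2D(S-2\eps I)\big)\\
&=2\tr\big(DH(S+2\eps I)H\big)\le4|D|\,Q,\\
Q'[0,\,AU+UA]&=-2\tr\big((2I+H)(HY)YA\big)\le C\,|HY|\,|A| .
\end{align*}
Both are at most $CM^2$.
\end{proof}

\begin{prop}[Stability]\label{prop:stability}
Let $(V^n)$ and $(U^n)$ be any two approximate solutions of \eqref{eq:sde}, with the same $B$ and $V_0$. Then, for all $r,T$,
\[
\sup_{t\le T\wedge\tau_r(V^n)}|V^n_t-U^n_t|\to0\quad\text{in probability}.
\]
The distance is taken to be infinite once $U^n$ has exploded.
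\end{prop}

\begin{proof}
We may assume $r>\|V_0\|$, and we drop the index $n$. We first work up to the time $\tau=T\wedge\tau_r(V)\wedge\tau_r(U)$. Take $0<\delta\le\eps/2$, and let $\tau'$ be the minimum of $\tau$ and the first time that $|e_t(V)|$ or $|e_t(U)|$ is at least $\delta$. The processes $\bar V=V-e(V)$ and $\bar U=U-e(U)$ are continuous It\^o processes. Put $Z_t=Q(\bar V_t,\bar U_t)+\eps$, so that $Z_0=\eps$.

Before $\tau'$, the pairs $(V,U)$ and $(\bar V,\bar U)$ are within $2\delta$ of each other. Both lie in the compact convex set
\[
\big\{(V,U):\ \|V\|,\|U\|\le r+1,\ \ V+U+\eps I\succeq0\big\},
\]
near which $Q$ is smooth. By It\^o's formula, the drift of $Z$ is $\cG Q(V,U)$, except that the derivatives of $Q$ are evaluated at $(\bar V,\bar U)$. Moving between the two points changes $Q$, $Q'$ and $Q''$ by at most $C_\eps\delta$, where $C_\eps$ may depend on $\eps$. By Lemma~\ref{lem:generator}, the drift of $Z$ is therefore at most $CZ+C_\eps\delta$.

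Choose $\delta$ so that $C_\eps\delta\le\eps$. Since $Z\ge\eps$, the process $e^{-(C+1)t}Z_t$, stopped at $\tau'$, is a positive supermartingale. The maximal inequality gives
\[
\bP\Big(\sup_{t\le\tau'}Z_t\ge\sqrt\eps\Big)\le e^{(C+1)T}\sqrt\eps .
\]
With probability tending to one as $n\to\infty$, both residuals stay below $\delta$ on $[0,\tau]$. In that case $\tau'=\tau$, and $|V-U|\le C\sqrt Z+2\delta$ on $[0,\tau]$ because $|\Delta|^2\le|S|\,q(\Delta,S)$. Hence
\[
\limsup_{n\to\infty}\bP\Big(\sup_{t\le\tau}|V_t-U_t|>C\eps^{1/4}+\eps\Big)\le e^{(C+1)T}\sqrt\eps .
\]
Letting $\eps\to0$ proves convergence on $[0,\tau]$.

Now apply this with $r+1$ in place of $r$. If the two processes stay within distance $1$ on the resulting interval, then $\|U\|$ cannot reach $r+1$ before $T\wedge\tau_r(V)$. So that interval contains $[0,T\wedge\tau_r(V)]$.
\end{proof}

\section{Proofs for the Shaping Results}
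\label{app:main}

\subsection{Proof of Theorem~\ref{thm:general} (Covariance SDE, General)}
\label{app:general}

We use the coupling of Appendix~\ref{app:euler}. Part (i) is the limit theorem, and the other parts put it in the form used in \cite{lnr}.

\begin{proof}[Proof of (i)]
By Proposition~\ref{prop:euler}, Proposition~\ref{prop:stability} applies to any two subsequences of $(V^n)$. So we can choose $n_1<n_2<\cdots$ such that, with $\zeta_j=j\wedge\tau_j(V^{n_j})$,
\[
\bP\Big(\sup_{t\le\zeta_j}|V^{n_j}_t-V^{n_{j+1}}_t|>2^{-j}\Big)\le2^{-j}.
\]
By Borel--Cantelli, almost surely the supremum is at most $2^{-j}$ for all large $j$. For such $j$ we have $\|V^{n_{j+1}}\|<j+1$ before $\zeta_j$, and so $\zeta_{j+1}\ge\zeta_j$. Put $\zeta=\lim_j\zeta_j$. The subsequence converges to an adapted c\`adl\`ag process $V\succeq0$, with $|V-V^{n_j}|\le2^{1-j}$ on $[0,\zeta_j]$ for large $j$. If $\zeta<\infty$, then $\|V_{\zeta_j}\|\ge j-1$ for large $j$. In that case $\zeta_j<\zeta$ and $V$ is unbounded on $[0,\zeta)$.

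Fix $r,T$, and consider \eqref{eq:residual} for $V^{n_j}$, stopped at $T\wedge\tau_r(V)\wedge\tau_{r+1}(V^{n_j})$. This time equals $T\wedge\tau_r(V)$ for all large $j$. The stopped integrands are bounded, and they converge pointwise because the coefficients are continuous. By dominated convergence and It\^o's isometry, we can let $j\to\infty$ to get $e(V)=0$. Thus $V$ is a solution.

Proposition~\ref{prop:stability}, applied to two solutions, gives pathwise uniqueness. Applied to $V$ and $(V^n)$, it gives the convergence.
\end{proof}

\begin{proof}[Proof of (ii)]
If $r\le\|V_0\|$, all processes stop at time $0$. Otherwise, we claim that on $\{\tau_r(V)<\infty\}$ the norm $\|V_t\|$ exceeds $r$ at times arbitrarily soon after $\tau_r(V)$.

Let $A$ be the gradient of $\|\cdot\|^2$ at $V_t$, and let $X=\sqrt{V_t}$. The It\^o process $\|V_t\|^2$ has continuous drift, and its quadratic variation grows at the continuous rate $2|XAX|^2$. This rate is positive at $\tau_r(V)$, since $\tr(XAX)=\langle A,V_t\rangle=2r^2$ there. Just after $\tau_r(V)$, the martingale part is therefore a scalar Brownian motion $\tilde w$, run on a clock comparable to the elapsed time. Since $\limsup_{u\downarrow0}\tilde w_u/u=\infty$, the claim follows.

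By the claim and the continuity of $V$, uniform convergence on $[0,T\wedge\tau_{r+1}(V)]$ forces $T\wedge\tau_r(V^n)\to T\wedge\tau_r(V)$. It then also forces uniform convergence of the stopped paths on $[0,T]$. So (ii) follows from (i), by passing to almost surely convergent subsequences.
\end{proof}

\begin{proof}[Proof of (iii)]
In upper triangular coordinates, the noise in \eqref{eq:sde} is $\sigma(V)\,dw$ for an $N\times N$ matrix $\sigma(V)$. The matrix $\sigma\sigma^\top$ is the covariance of $\sqrt VB_1\sqrt V$. Since $B_1$ and $gg^\top$ have the same covariance, this is the covariance of $zz^\top$ for $z\sim\cN(0,V)$, which is $\Sigma(V)$ by Isserlis' formula.

The polar decomposition now gives $\sigma=\Sigma^{1/2}O$, with $O(V)$ orthogonal and measurable in $V$. By L\'evy's characterization, integrating $O(V_t)$ or its transpose against a Brownian motion gives another Brownian motion (take $O=I$ after explosion). So \eqref{eq:sde} and \eqref{eq:vector} have the same solutions, up to a change of driving noise. By (ii), any solution on any space, stopped at $\tau_r$, has as its law the limit of the laws of the stopped chains. This proves uniqueness in law.
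\end{proof}

\begin{proof}[Proof of (iv)]
Realize the outputs as $\sqrt{V^n_{d/n}}\,\Gamma$, with $\Gamma$ independent of everything else. On $\{\zeta>T\}=\bigcup_r\{\tau_r(V)>T\}$, part (i) and the continuity of $V$ give $V^n_{d/n}\to V_T$ in probability. The result follows because the square root is continuous.
\end{proof}

Convergence in probability, uniformly on bounded time intervals, implies convergence in distribution in the Skorohod topology. For the other two theorems, it therefore remains to check Assumption~\ref{asm:parity}, to evaluate \eqref{eq:drift}, and in the ReLU case to rule out explosion.

\subsection{Proof of Theorem~\ref{thm:relu} (Covariance SDE, ReLU)}

\begin{proof}
Put $\kappa=(c_+-c_-)/2$ and $\bar s=(s_++s_-)/2$. Then $\vp_s(x)=\bar sx+\kappa|x|/\sqrt n$ and $1/c=\bar s^2+\kappa^2/n\to1$. For large $n$,
\[
\psi_n(x)=\sqrt{1-c\kappa^2/n}\;x+\sqrt{c/n}\;\kappa|x| .
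\]
So Assumption~\ref{asm:parity} holds with $h(x)=\kappa|x|$ and $k(x)=-\kappa^2x/2$, and
\[
b^{\alpha\beta}(V)=\kappa^2\,\bE\big[\,|z^\alpha z^\beta|-z^\alpha z^\beta\,\big].
\]
This vanishes if either variance is zero. Otherwise, by scaling, take unit variances and correlation $\rho=\cos\theta$ with $\theta\in[0,\pi]$. In polar coordinates, $(z^\alpha,z^\beta)=R\,(\sin u,\sin(u-\theta))$, where $u$ is a uniform angle independent of $R$, and $\bE R^2=2$. The product is negative exactly when $u\in(0,\theta)$ modulo $\pi$. Hence
\[
b^{\alpha\beta}=\frac{4\kappa^2}\pi\int_0^\theta\sin u\,\sin(\theta-u)\,du
=\frac{2\kappa^2}\pi(\sin\theta-\theta\cos\theta)=\nu(\rho).
\]

Since $b^{\alpha\alpha}=0$, the process $\tr V$ stopped at $\tau_r(V)$ is a nonnegative martingale. As $\|V\|\le\tr V$, we get $\bP(\tau_r(V)<\infty)\le\tr V_0/r$. So $\zeta=\infty$, and Theorem~\ref{thm:general}(i) gives convergence without stopping.
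\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth} (Covariance SDE, Smooth)}

\begin{proof}
Put $a_2=\vp''(0)/(2a)$ and $a_3=\vp'''(0)/(6a^2)$. By Taylor's theorem, for some $p$,
\[
\vp_s(x)=x+\frac{a_2x^2}{\sqrt n}+\frac{a_3x^3}n+O\Big(\frac{(1+|x|)^p}{n^{3/2}}\Big),
\qquad\text{and so}\qquad
\frac1c=1+\frac{3a_2^2+6a_3}n+O(n^{-3/2}).
\]
Thus Assumption~\ref{asm:parity} holds with $h(x)=a_2x^2$ and $k(x)=a_3x^3-(\frac32a_2^2+3a_3)x$. For these functions,
\[
\bE\,h(z^\alpha)h(z^\beta)=a_2^2\big(V^{\alpha\alpha}V^{\beta\beta}+2(V^{\alpha\beta})^2\big),\qquad
D(V)^{\alpha\alpha}=3a_3(V^{\alpha\alpha}-1)-\tfrac32a_2^2 .
\]
Substituting into \eqref{eq:drift} gives the stated drift, and Theorem~\ref{thm:general}(ii)--(iv) completes the proof.
\end{proof}

\end{document}
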